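\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{chan}{Chan's theorem}
\theoremstyle{definition}
\newtheorem{cmt}{Comment}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\Cc}{C_{\mathrm c}}
\newcommand{\Cn}{C_{\mathrm{nc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{NP hardness of telling an almost noiseless Markov channel from an
almost useless one when the encoder knows the state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Markov channels with binary input, an unrestricted finite output alphabet,
perfect feedback and perfect state information at the encoder, it is NP-hard to
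distinguish capacity at least $1-\epsilon$ from capacity at most $\epsilon$,
for every fixed $0<\epsilon<1/2$. For strongly connected channels the problem
is in nondeterministic quasi-polynomial time. For memoryless channels with
state and $q=2^N$ inputs, $N\ge10$, it is NP-hard to distinguish capacity at
least $\log q-2\log\log q-2$ from capacity at most $1/\log\log q$, whether the
encoder knows the state causally or noncausally. For large $q$, the coefficient
of $\log\log q$ cannot be lowered from $2$ to $1$ unless P${}={}$NP.
\end{abstract}

\section{Introduction}

This paper shows that the capacity of a Markov channel with perfect feedback is
hard to approximate even when the encoder sees the state. Approximation is
additive unless stated otherwise. For a binary input channel, the answer `one
half' is always correct to within half a bit. It will be shown that achieving
any smaller constant error is NP-hard.

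Agarwal \cite{Ag} proved that an error of $0.1$ bits is PSPACE-hard to achieve
when the state is partly hidden from the encoder. That paper closes by asking
about channels with perfect state information, and about what such hardness
says about single-letter characterizations. The results below determine how
much of the hardness survives when the encoder, but not the decoder, is given
the state.

\begin{itemize}
\item With binary input, it is NP-hard to distinguish capacity at least
$1-\epsilon$ from capacity at most $\epsilon$ (Theorem~\ref{T:markov}). As in
\cite{Ag}, the output alphabet grows with the instance. If the output is binary
too, approximation within any constant \emph{factor} is NP-hard.

\item For a large fixed input size $q=2^N$, memory and feedback can be removed.
It is NP-hard to tell whether the single-letter formulas of Shannon and of
Gel'fand and Pinsker have value at least $\log q-2\log\log q-2$ or at most
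$1/\log\log q$ (Theorem~\ref{T:iid}).

\item There is little room to strengthen either statement. For strongly
connected channels and constant error, NP-hardness cannot be raised to
PSPACE-hardness unless $\mathrm{PSPACE}\subseteq\mathrm{NTIME}(n^{O(\log n)})$
(Theorem~\ref{T:nqp}). In the memoryless case, a loss of order $\log\log q$ is
necessary unless P${}={}$NP (Theorem~\ref{T:easy}).
\end{itemize}

The reduction in \cite{Ag} uses the difficulty of controlling a partially
observed process, and this difficulty disappears when the state is observed.
Here the difficulty is placed at the decoder. The state is a list of
constraints, and for a few of them the decoder is shown only one variable. Any
rule by which the decoder predicts the output then defines an assignment to the
variables.

The main task is to arrange this while keeping almost all of the input available
for data. A single constraint of the kind used here leaves at most half of it.
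The new device is to put an independent constraint on every axis-parallel line
of a grid, in such a way that all the constraints share one short piece of
redundancy.

\section{Literature survey}

The closest work is \cite{Ag}, which builds on Papadimitriou and Tsitsiklis
\cite{PT}. When the encoder does not know the state, stronger negative results
are available: Elkouss and P\'erez-Garc\'{\i}a \cite{EP} and Agarwal \cite{Ag2}
give classes of finite-state channels whose capacity no algorithm can
approximate. For unifilar channels with feedback, where the encoder can track
the state, \cite{GBSP} concerns uncomputability from real parameters and
\cite{Maj} concerns exact comparison with a threshold. These two results do not
address a constant error for a channel given by a rational table.

Shannon \cite{Sh} and Gel'fand and Pinsker \cite{GP} found the capacity of a
memoryless channel whose state is known to the encoder causally and noncausally,
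respectively. Shemuel, Sabag and Permuter \cite{SSP} gave a multi-letter formula
for the Markov model considered here. They also gave finite-block bounds in the
style of Gallager \cite{Ga}, and Lemma~\ref{L:block} is a stationary version of
those bounds.

Some single-letter quantities are known to be hard. Leditzky, Alhejji, Levin and
Smith \cite{LALS} encode a two-player game in a multiple access channel, and
obtain NP-hardness for an inverse polynomial error. Cardinal, Fiorini and Joret
\cite{CFJ} prove hardness for a constant additive error in minimum entropy set
cover. The present results concern a single sender, and an error which covers
almost the whole range of possible capacities.

The reduction starts from Chan's theorem \cite{Chan}, and adding up the answers
to independent constraints is modelled on Chan's direct sum. Two further ideas
are suggested by the work of Khot, Minzer and Safra \cite{KMS}: revealing a
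linear function on a subspace of small codimension, and making sure that what is
already known to a player leaves part of the constraint hidden. The proof of
Theorem~\ref{T:easy} uses rounding by the largest Gaussian projection, as in
Frieze and Jerrum \cite{FJ}. The factor $\log q/q$ which appears there is
familiar from constraint satisfaction \cite{KKT}.

\section{The results}

The model and the construction come first. They are followed by the lower bounds
and then by the limits on improving them. Logarithms are to base $2$.

\subsection{Reliable communication and channel construction}

\paragraph{The model.}
A Markov channel consists of finite sets $\cS,\cX,\cY$, an initial state $s_0$,
and a kernel $K(y,s'|x,s)$ giving the law of the output and the next state. The
kernel is presented as a table of rational numbers, of total length $n$. The
channel is \emph{strongly connected} if the directed graph on $\cS$, with an
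edge $s\to s'$ whenever some $K(y,s'|x,s)$ is positive, is strongly connected.

The encoder chooses each input as a function of the message, the present and
past states, and the past outputs. The decoder sees only the outputs. The
capacity $C$ is the supremum of the rates at which the average error probability
can be made to vanish.

The channel is \emph{memoryless} if $K(y,s'|x,s)=W(y|x,s)P(s')$. In this case,
with $S\sim P$ and $q=|\cX|$, put
\[
 \Cc=\max_{U\text{ independent of }S} I(U;Y),\qquad
 \Cn=\max_{U}\ \bigl[I(U;Y)-I(U;S)\bigr].
\]
Here $U$ takes finitely many values, $X=x(U,S)$ for a function $x$ which is also
optimized, and $Y$ is drawn from $W(\cdot|X,S)$. These are the capacities
without feedback for causal \cite{Sh} and noncausal \cite{GP} state information.
They satisfy $0\le\Cc\le\Cn\le\log q$.

It is standard that $C=\Cc$. Indeed, let $B$ be the message. After the first
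use, $U_i=(B,S^{i-1},Y^{i-1})$ is independent of $S_i$, and $X_i$ is a function
of $(U_i,S_i)$. So $I(B;Y_i|Y^{i-1})\le I(U_i;Y_i)\le\Cc$.

The following consequence of Jensen's inequality will be used twice. For
probability laws $\nu\ll P$ and a function $\Psi\ge0$,
\begin{equation}\label{E:var}
 \E_\nu\log\Psi\le D(\nu\|P)+\log\E_P\Psi .
\end{equation}

\paragraph{The hard problem.}
Two properties are \emph{NP-hard to distinguish} if some polynomial time map
takes satisfiable formulas to objects with the first property and unsatisfiable
formulas to objects with the second.

Let $\F$ be a field with $r=2^k$ elements, where $k\ge2$. An \emph{instance}
consists of finite sets $V_\tau$ of variables, one for each $\tau\in\F$, and an
explicitly listed rational probability distribution on \emph{constraints}
\[
 c=(v_\tau,b_\tau)_{\tau\in\F},\qquad v_\tau\in V_\tau,\quad b_\tau\in\F .
\]
An assignment $f$ is a family of maps $f_\tau:V_\tau\to\F$. It \emph{satisfies}
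$c$ if there are $\alpha,\beta\in\F$ such that
\begin{equation}\label{E:sat}
 f_\tau(v_\tau)=\alpha+\tau\beta+b_\tau\qquad\text{for all }\tau\in\F .
\end{equation}
The \emph{value} of the instance is the largest probability with which an
assignment satisfies a random constraint.

The words $(\alpha+\tau\beta)_{\tau\in\F}$ form a subgroup of $\F^r$ of order
$r^2$, and any two coordinates of a uniformly chosen word are uniform and
independent. The main theorem of \cite{Chan}, whose instances have a separate
set of variables for each position, therefore gives the following.

\begin{chan}
For fixed $k\ge2$ and $\eta>0$, it is NP-hard to distinguish instances of value
at least $1-\eta$ from instances of value at most $r^{2-r}+\eta$.
\end{chan}

\paragraph{The channel.}
Fix integers $M\ge1$ and $k\ge2$, and put
\[
 N=M+k,\qquad q=2^N,\qquad r=2^k,\qquad m=\lceil M/k\rceil,\qquad \delta=m/r .
\]
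Assume that $\delta<1$. Write $M=d_1+\dots+d_m$ with $1\le d_j\le k$. Let
$G_j=\F_2^{d_j}$, fix an additive map $\pi_j$ from $\F$ onto $G_j$, and let
$G=G_1\times\dots\times G_m$. An instance is turned into a memoryless channel as
follows.

The input is $x=(x_0,x_1,\dots,x_m)\in\F\times G$, so there are $q$ inputs. The
part $x_0$ is the shared redundancy.

A \emph{line in direction $j$} is a subset of $\F^m$ obtained by fixing every
coordinate but the $j$th. There are $mr^{m-1}$ lines in all. The line through
$t$ in direction $j$ is written $\ell_j(t)$. The state $s$ consists of one
constraint $c^\ell=(v^\ell_\tau,b^\ell_\tau)_{\tau\in\F}$ for each line $\ell$.
Under the state distribution $P$, these constraints are drawn independently from
the instance.

With probability $\delta$ the output is an erasure symbol. Otherwise the channel
picks $t\in\F^m$ uniformly and outputs $(t,a^t,y^t)$. The \emph{address} is
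\[
 a^t=\Bigl((c^\ell)_{\ell\not\ni t},\
 \bigl(v^{\ell_j(t)}_{t_j}\bigr)_{j=1}^m\Bigr),
\]
and the \emph{payload} $y^t\in G$ has coordinates
\begin{equation}\label{E:payload}
 y^t_j=x_j+\pi_j\bigl(t_jx_0+b^{\ell_j(t)}_{t_j}\bigr),\qquad 1\le j\le m .
\end{equation}
Thus the address contains the whole constraint on every line which misses $t$,
and the name of one variable on every line through $t$. The encoder knows all
the constraints, but chooses $x$ before $t$ is drawn.

Since $M$ and $k$ are fixed, the table of this channel can be written down in
polynomial time.

\subsection{Lemmas, theorems and proofs}

\begin{lemma}\label{L:yes}
For every $\epsilon>0$ there is an $\eta>0$, depending only on $\epsilon,M,k$,
such that if the instance has value at least $1-\eta$, then
$\Cc\ge(1-\delta)M-\epsilon$.
\end{lemma}

\begin{proof}
Fix an optimal assignment $f$. For $t\in\F^m$ define the additive map
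$A_t:\F\times G\to G$ by $(A_tx)_j=x_j+\pi_j(t_jx_0)$.

Let $\ell$ be a line in direction $j$, with fixed coordinates
$(\theta_i)_{i\ne j}$. If $f$ satisfies $c^\ell$, take $\alpha,\beta$ from
\eqref{E:sat}. Otherwise take $\alpha=\beta=0$. Define $x^\ell\in\F\times G$ by
\[
 x^\ell_0=\beta,\qquad x^\ell_j=\pi_j(\alpha),\qquad
 x^\ell_i=\pi_i(\theta_i\beta)\quad(i\ne0,j).
\]
This depends on the state only through $c^\ell$. Since the characteristic is
$2$, for $t\in\ell$ the vector $A_tx^\ell$ has $j$th coordinate
$\pi_j(\alpha+t_j\beta)$ and all other coordinates zero.

Let $U$ be uniform on $G$ and independent of the state, and let
\[
 X=(0,U)+\sum_\ell x^\ell .
\]
Suppose that $f$ satisfies the constraints on the $m$ lines through $t$. Then
\eqref{E:sat} and \eqref{E:payload} give
\[
 y^t=U+\sum_{\ell\not\ni t}A_tx^\ell
 +\Bigl(\pi_j\bigl(f_{t_j}(v^{\ell_j(t)}_{t_j})\bigr)\Bigr)_{j=1}^m .
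\]
The last two terms are functions of $(t,a^t)$. So, given that there is no
erasure, $U$ can be recovered with error probability at most $m\eta$. If
$m\eta\le1/2$, Fano's inequality gives
\[
 I(U;Y)\ge(1-\delta)\bigl(M-h_2(m\eta)-m\eta M\bigr),
\]
where $h_2$ is the binary entropy function. Now take $\eta$ small.
\end{proof}

\begin{lemma}\label{L:no}
If the instance has value at most $2r^{2-r}$, then $\Cn\le\delta(N+1)$.
\end{lemma}

\begin{proof}
Let $Q$ be the law of the output when the state has law $P$ and the payload is
replaced by an independent uniform element of $G$. For any $U$ and $x(u,s)$,
\[
 I(U;Y)-I(U;S)\le\sum_u\Pr(U=u)
 \bigl[D(P_{Y|u}\|Q)-D(P_{S|u}\|P)\bigr].
\]
It suffices to bound each bracket by $\delta(N+1)$. Fix $u$, and put
$\nu=P_{S|u}$ and $\Delta=D(\nu\|P)$. The input $x$, and hence every $a^t$ and
$y^t$, is now a function of the state. All entropies below are taken under
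$\nu$.

\emph{Step 1: reduction to single coordinates.}
Put
\[
 \Lambda_j(t)=d_j-H\bigl(y^t_j\,\big|\,a^t,(y^t_i)_{i\ne j}\bigr).
\]
By the chain rule, and because conditioning reduces entropy,
$M-H(y^t|a^t)\le\sum_j\Lambda_j(t)$. By data processing, the divergence between
the laws of $a^t$ under $\nu$ and under $P$ is at most $\Delta$. The chain rule
for divergence now gives
\begin{equation}\label{E:step1}
 D(P_{Y|u}\|Q)\le(1-\delta)\Bigl[\Delta+\sum_{j=1}^m\E_t\Lambda_j(t)\Bigr].
\end{equation}

\emph{Step 2: the bound on one line.}
The claim is that, for every line $\ell$ in direction $j$,
\begin{equation}\label{E:line}
 \sum_{t\in\ell}\Lambda_j(t)\le\Delta+N+1 .
\end{equation}
Let $(\theta_i)_{i\ne j}$ be the fixed coordinates of $\ell$. Write the state as
$s=(c,e)$, where $c=(v_\tau,b_\tau)_\tau$ is the constraint on $\ell$ and $e$
lists all the other constraints. Put
\[
 Z=\bigl(x_i+\pi_i(\theta_ix_0)\bigr)_{i\ne0,j},\qquad
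 Y_\tau=x_j+\pi_j(\tau x_0+b_\tau).
\]
Note that $Z$ lies in a set of size $2^{M-d_j}$ and does not depend on $\tau$.

Let $t$ be the point of $\ell$ with $t_j=\tau$. Then $y^t_j=Y_\tau$. The address
$a^t$ is a function of $(e,v_\tau)$. For $i\ne j$, the coordinate $y^t_i$ is a
function of $(e,Z)$, because $\ell_i(t)\ne\ell$. Therefore
\[
 \Lambda_j(t)\le d_j-H(Y_\tau|e,Z,v_\tau).
\]
Let $p_\tau(\cdot|e,z,v)$ be the conditional law of $Y_\tau$ given
$(e,Z,v_\tau)$, taken to be uniform where the condition has probability zero.
For $\xi\in G_j$ and $\beta\in\F$, define
\[
 \Phi(s;z,\xi,\beta)=\prod_{\tau\in\F}2^{d_j}\,
 p_\tau\bigl(\xi+\pi_j(\tau\beta+b_\tau)\,\big|\,e,z,v_\tau\bigr),
 \qquad
 \Psi(s)=\sum_{z,\xi,\beta}\Phi(s;z,\xi,\beta).
\]
Then, using \eqref{E:var} in the last step,
\begin{equation}\label{E:psi}
 \sum_{t\in\ell}\Lambda_j(t)\le\E_\nu\log\Phi(s;Z,x_j,x_0)
 \le\E_\nu\log\Psi\le\Delta+\log\E_P\Psi .
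\end{equation}

To bound $\E_P\Psi$, fix $e$ and $z$. Draw a random assignment $f$ whose values
are independent, with
\[
 \Pr\bigl(f_\tau(v)=\gamma\bigr)
 =\frac{2^{d_j}}{r}\,p_\tau\bigl(\pi_j(\gamma)\,\big|\,e,z,v\bigr),
 \qquad\gamma\in\F .
\]
These probabilities sum to one, since each fibre of $\pi_j$ has $r2^{-d_j}$
elements. The events \eqref{E:sat} are disjoint for different pairs
$(\alpha,\beta)$. So $f$ satisfies a given constraint $c$ with probability
\[
 r^{-r}\sum_{\alpha,\beta}\Phi\bigl((c,e);z,\pi_j(\alpha),\beta\bigr)
 =r^{1-r}2^{-d_j}\sum_{\xi,\beta}\Phi\bigl((c,e);z,\xi,\beta\bigr).
\]
Under $P$, the constraint $c$ is independent of $e$ and is drawn from the
instance. The law of $f$ does not depend on $c$. Hence the average of the last
display over $c$ is at most $2r^{2-r}$, which gives
\[
 \E_P\sum_{\xi,\beta}\Phi(s;z,\xi,\beta)\le2r\,2^{d_j}.
\]
Summing over $z$ gives $\E_P\Psi\le2r2^M=2^{N+1}$. With \eqref{E:psi}, this
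proves \eqref{E:line}.

\emph{Step 3: summing.}
The lines in direction $j$ partition $\F^m$ into sets of size $r$. So
\eqref{E:line} gives $\E_t\Lambda_j(t)\le(\Delta+N+1)/r$. Since $m/r=\delta$,
\eqref{E:step1} yields
\begin{align*}
 D(P_{Y|u}\|Q)-\Delta
 &\le(1-\delta)\bigl[\Delta+\delta(\Delta+N+1)\bigr]-\Delta\\
 &=(1-\delta)\delta(N+1)-\delta^2\Delta\ \le\ \delta(N+1). \qedhere
\end{align*}
\end{proof}

\begin{thm}\label{T:iid}
Fix $\epsilon>0$ and integers $M\ge1$, $k\ge2$ with
$\delta=\lceil M/k\rceil2^{-k}<1$. Let $N=M+k$. For memoryless channels with
$q=2^N$ inputs, it is NP-hard to distinguish
\[
 \Cc\ge(1-\delta)M-\epsilon\qquad\text{from}\qquad\Cn\le\delta(N+1).
\]
In particular, for each fixed $q=2^N$ with $N\ge10$, it is NP-hard to
distinguish
\begin{equation}\label{E:gap}
 \Cc\ge\log q-2\log\log q-2\qquad\text{from}\qquad\Cn\le\frac1{\log\log q}.
\end{equation}
\end{thm}

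\begin{proof}
Apply Chan's theorem with $\eta\le r^{2-r}$ small enough for Lemma~\ref{L:yes}.
The two lemmas give the first statement.

For the second, take $k=\lceil2\log N\rceil$, $M=N-k$ and $\epsilon=1/2$. Then
$m\le N/k$ and $r\ge N^2$, so $\delta\le1/(Nk)$. It follows that
$\delta(N+1)\le2/k\le1/\log N$. Also $\delta M\le1/2$, so
$(1-\delta)M-\epsilon\ge N-k-1\ge N-2\log N-2$.
\end{proof}

\begin{thm}\label{T:markov}
Consider strongly connected Markov channels with perfect feedback and perfect
state information at the encoder.
\begin{enumerate}
\item[(a)] For binary input and each fixed $0<\epsilon<1/2$, it is NP-hard to
distinguish $C\ge1-\epsilon$ from $C\le\epsilon$.
\item[(b)] For binary input and binary output, it is NP-hard to approximate $C$
within any constant factor.
\end{enumerate}
\end{thm}

\begin{proof}
Start from a memoryless channel produced by the reduction for \eqref{E:gap}.
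Discard the states of probability zero, and identify the inputs with strings of
$N$ bits.

(a) The new state consists of a state $s$ of the memoryless channel and a string
of fewer than $N$ bits. Initially $s$ is arbitrary and the string is empty. Each
input bit is appended to the string. While the result has fewer than $N$ bits,
the output is a blank. When the result is a string $x$ of $N$ bits, the output
is drawn from $W(\cdot|x,s)$, the string is emptied, and a fresh $s$ is drawn
from $P$.

This channel is strongly connected. Each block of $N$ uses is exactly one use of
the memoryless channel, with the same information available to each party. So
its capacity is $\Cc/N$. This is at least $1-(2\log N+2)/N$ in the first case of
\eqref{E:gap}, and at most $1/N$ in the second. Take $N$ large.

(b) Also identify the outputs with distinct strings of
$N'=\lceil\log|\cY|\rceil$ bits. The new channel outputs $0$ during the $N$
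uses in which it reads $x$. It then draws $y$ from $W(\cdot|x,s)$ and stores it
in the state. During the next $N'$ uses it emits $y$ and ignores its input.
Finally it draws a fresh $s$. Only reachable states are kept.

This channel is strongly connected and has polynomial size. The stored $y$ tells
the encoder nothing that feedback would not reveal before its next effective
input. So the capacity is $\Cc/(N+N')$. The ratio of the two bounds in
\eqref{E:gap} tends to infinity with $N$, which proves the claim.
\end{proof}

\subsection{Limits on further improvement}

Consider a strongly connected Markov channel and a block length $L$. A
\emph{rule} $\rho$ specifies each of $L$ inputs as a function of the states and
outputs seen so far in the block. Let $V(y,s'|s,\rho)$ be the probability that a
block which starts in $s$ has output $y\in\cY^L$ and ends in $s'$. Write
$V(y|s,\rho)$ for its marginal.

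Let $\Omega$ be the set of states reachable from $s_0$ by walks whose length is
a multiple of $L$. Any such walk can be completed to a closed walk and repeated
$L$ times. Hence $s_0$ is reachable from every state of $\Omega$ by a walk whose
length is a multiple of $L$. Consequently, if every rule is used with positive
probability in every state, the chain of states at the starts of blocks is
irreducible on $\Omega$.

Let $\cP$ be the polytope of distributions $\mu(s,\rho)$, with $s\in\Omega$,
which satisfy
\begin{equation}\label{E:bal}
 \sum_{s,\rho,y}\mu(s,\rho)V(y,s'|s,\rho)=\sum_\rho\mu(s',\rho)
 \qquad(s'\in\Omega).
\end{equation}
For any distribution $\mu$, put $J(\mu)=H(Y|S)-H(Y|S,\rho)$, where $Y$ is the
output block. The first term is concave in $\mu$, the second is linear, and both
are continuous. Let $J^*=\max_{\cP}J$.

\begin{lemma}\label{L:block}
$|LC-J^*|\le\log|\cS|$.
\end{lemma}

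\begin{proof}
Consider a code with $T$ blocks and message $B$. In block $i$, let $S_i$ be the
starting state, $\rho_i$ the rule determined by the message and the past, and
$Y_i$ the output. Let $\mu_i$ be the law of $(S_i,\rho_i)$. Given
$(S_i,\rho_i)$, the output $Y_i$ is independent of $(B,Y^{i-1})$. So
\[
 I(B;Y_i|Y^{i-1})\le\log|\cS|+I(B,Y^{i-1};Y_i|S_i)\le\log|\cS|+J(\mu_i).
\]
The average of $\mu_1,\dots,\mu_T$ satisfies \eqref{E:bal} up to an error of
$1/T$. Its limit points as $T\to\infty$ therefore lie in $\cP$. Concavity,
continuity and Fano's inequality give $LC\le J^*+\log|\cS|$.

For the other direction, uniformly random rules give a point of $\cP$ with full
support. By mixing with this point, it suffices to show that
$LC\ge J(\mu)-\log|\cS|$ for every $\mu\in\cP$ with full support.

For each message $w$, block $i$ and state $s\in\Omega$, draw $\rho_i(w,s)$
independently from $\mu(\cdot|s)$. To send $w$, the encoder uses
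$\rho_i(w,S_i)$ in block $i$. Put $\bar V(y|s)=\sum_\rho\mu(\rho|s)V(y|s,\rho)$
and fix $\gamma>0$. The decoder looks for a unique $w$ for which some sequence
$(s_1,\dots,s_T)\in\Omega^T$, with all $\bar V(Y_i|s_i)>0$, satisfies
\[
 \prod_{i=1}^T\frac{V(Y_i|s_i,\rho_i(w,s_i))}{\bar V(Y_i|s_i)}
 \ge2^{T(J(\mu)-\gamma)} .
\]
By the ergodic theorem for finite irreducible chains, the true message and the
true states pass this test with probability tending to one. For a wrong message
and a fixed admissible sequence, the product has mean one given the outputs. By
Markov's inequality, each wrong message passes with probability at most
$|\cS|^T2^{-T(J(\mu)-\gamma)}$. So every rate below $J(\mu)-\gamma-\log|\cS|$
per block is achievable.
\end{proof}

\begin{thm}\label{T:nqp}
Fix rational numbers $R_1>R_0\ge0$. There is a nondeterministic algorithm with
running time $n^{O(\log n)}$ which, given a strongly connected Markov channel
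with perfect feedback and perfect state information at the encoder, accepts if
$C\ge R_1$ and rejects if $C\le R_0$. The alphabets may be part of the input.
\end{thm}

\begin{proof}
Put $\gamma=R_1-R_0$, and choose $L=O(\log n)$ with $\log|\cS|\le L\gamma/4$. By
Lemma~\ref{L:block}, $J^*/L\ge R_1-\gamma/4$ in the first case and
$J^*/L\le R_0+\gamma/4$ in the second.

A rule is a table of size $n^{O(L)}$, and its kernel $V$ can be computed exactly
in time $n^{O(L)}$. The number $J(\mu)$ is determined by the law of $(S,Y)$ and
by $H(Y|S,\rho)$. Together with \eqref{E:bal}, these are $n^{O(L)}$ linear
functions of $\mu$. By Carath\'eodory's theorem, some optimal $\mu$ is supported
on $n^{O(L)}$ pairs.

The points of $\cP$ supported on these pairs form a rational polytope described
by $n^{O(L)}$ bits, so its vertices have $n^{O(L)}$ bits. Write $\mu$ as a convex
combination of $n^{O(L)}$ vertices, and round the coefficients while keeping
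their sum equal to one. By the usual continuity bound for entropy, this gives a
rational $\mu'\in\cP$ with $n^{O(L)}$ bits and $J(\mu')\ge J^*-L\gamma/8$.

The algorithm guesses $\mu'$, checks exactly that it lies in $\cP$, and computes
$J(\mu')/L$ to within $\gamma/16$. It accepts if the result is at least
$(R_0+R_1)/2$.
\end{proof}

Now consider a memoryless channel with $q\ge2$ inputs. Let $\sigma$ be the
maximum of
\[
 \sum_{s,x,y}P(s)W(y|x,s)\ip{\phi_{s,x}}{\psi_y}
\]
over real vectors such that $\|\psi_y\|\le1$ for every $y$ and, for every $s$,
the vectors $\phi_{s,x}$ are pairwise orthogonal with
$\sum_x\|\phi_{s,x}\|^2\le1$. This is a bounded semidefinite program in the Gram
matrix, so $\sigma$ can be computed to any fixed accuracy in polynomial time.

\begin{lemma}\label{L:sdp}
There is an absolute constant $\kappa>0$ such that
\[
 \kappa\,\frac{\log q}{q}\,(\sigma-1)^2\le\Cc\le\Cn\le2\log\sigma .
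\]
\end{lemma}

\begin{proof}
Given $U$ and $x(u,s)$, take vectors indexed by $u$, namely
\[
 \phi_{s,x}(u)=\sqrt{P(u|s)}\;\mathbf 1[x(u,s)=x],\qquad
 \psi_y(u)=\sqrt{P(u|y)},
\]
with zero vectors where the condition has probability zero. They are feasible.
By Jensen's inequality their objective value is
\[
 \E\sqrt{P(U|Y)/P(U|S)}\ \ge\ 2^{(I(U;Y)-I(U;S))/2}.
\]
This proves the last inequality of the lemma, and shows that $\sigma\ge1$.

For the first inequality, take optimal vectors, in a space of dimension at least
$q$. Put $w_{s,x}=\sum_yW(y|x,s)\psi_y$, so that $\|w_{s,x}\|\le1$. Let $g$ be a
standard Gaussian vector independent of $S$. Let $U$ be the map which sends each
$s$ to the first $x$ maximizing $\ip{g}{w_{s,x}}$, and let $X=U(S)$. Put
\[
 \Gamma_s=\E\max_x\ip{g}{w_{s,x}},\qquad
 \Gamma=\sum_sP(s)\Gamma_s=\E\ip{g}{\psi_Y}.
\]
Apply \eqref{E:var} to the joint law of $(g,Y)$, the product of its marginals,
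and $\Psi=\exp(\Gamma\ip{g}{\psi_Y})$. Under the product law, $\Psi$ has mean at
most $\exp(\Gamma^2/2)$. Therefore
\[
 \Cc\ge I(U;Y)=I(g;Y)\ge\Gamma^2/2 .
\]
It remains to prove that, for every $s$,
\begin{equation}\label{E:width}
 \sum_x\ip{\phi_{s,x}}{w_{s,x}}-1\le O\bigl(\sqrt{q/\log q}\,\bigr)\,\Gamma_s ,
\end{equation}
since averaging this over $s$ bounds $\sigma-1$ in terms of $\Gamma$.

Fix $s$, and write $\phi_{s,x}=\|\phi_{s,x}\|e_x$ with the $e_x$ orthonormal.
Fix one input $x^*$, and put $w'_x=w_{s,x}-w_{s,x^*}$ and
$h_x=\ip{e_x}{w'_x}$. Since $\|\sum_x\phi_{s,x}\|\le1$, the left side of
\eqref{E:width} is at most $\sum_x\|\phi_{s,x}\|h_x\le\|h\|_2$. Since
$w'_{x^*}=0$ and $g$ is symmetric, $\E\max_x|\ip{g}{w'_x}|\le2\Gamma_s$.

Let $g_x=\ip{g}{e_x}$. Let $g'$ be obtained from $g$ by multiplying each
coordinate $g_x$ by an independent uniform sign $\zeta_x$. Then $g'$ is a
standard Gaussian vector, and $\E[\zeta_x\ip{g'}{w'_x}\mid g]=h_xg_x$. Jensen's
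inequality gives
\[
 \E\max_x|h_xg_x|\le2\Gamma_s .
\]
The expected largest absolute value of $i$ independent standard Gaussians is at
least a constant times $\sqrt{\log(i+1)}$. So the $i$th largest of the numbers
$h_x^2$ is $O(\Gamma_s^2/\log(i+1))$. Finally,
$\sum_{i\le q}1/\log(i+1)=O(q/\log q)$, which proves \eqref{E:width}.
\end{proof}

\begin{thm}\label{T:easy}
Fix $q\ge2$ and $R\ge1$. For memoryless channels with $q$ inputs, one can
distinguish
\[
 \Cn\ge R\qquad\text{from}\qquad\Cc\le\frac{\kappa}{64}\,\frac{2^R\log q}{q}
\]
in polynomial time. In particular, for $q=2^N$, one can distinguish
$\Cn\ge\log q-\log\log q$ from $\Cc\le\kappa/64$.
\end{thm}

\begin{proof}
By Lemma~\ref{L:sdp}, the first case gives $\sigma-1\ge2^{R/2}-1\ge2^{R/2}/4$,
and the second gives $\sigma-1\le2^{R/2}/8$. It suffices to compute $\sigma$ to
within $1/20$.
\end{proof}

\section{Comments}

\begin{cmt}
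Theorem~\ref{T:iid} with $M=k=2$ gives the thresholds $1.5-\epsilon$ and $1.25$.
So the error of $0.1$ bits considered in \cite{Ag} is already NP-hard to achieve
for memoryless channels with $16$ inputs.
\end{cmt}

\begin{cmt}
The hard and easy ranges also meet at intermediate capacities. Fix
$0<\gamma<1$, let $q=2^N$ be large, and let $M$ be an integer with
$2\le M\le(1-\gamma)N$. Consider distinguishing $\Cc\ge M-1$ from
$\Cc\le\lambda2^M(\log q)/q$. Here $m\le1/\gamma$, and $\delta M\to0$ as $N$
grows. So the problem is NP-hard for $\lambda=2/\gamma$ by Theorem~\ref{T:iid}.
It is solvable in polynomial time for $\lambda=\kappa/128$ by
Theorem~\ref{T:easy}.
\end{cmt}

\begin{cmt}
Memory is essential in Theorem~\ref{T:markov}(a) unless P${}={}$NP. For
memoryless channels with binary input and a small enough $\epsilon$,
Lemma~\ref{L:sdp} separates $C\ge1-\epsilon$ from $C\le\epsilon$ in polynomial
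time. Little memory is needed, however. The channel in that theorem forgets its
past every $N$ steps, and $N$ depends only on $\epsilon$.
\end{cmt}

\begin{cmt}
It is also essential that the decoder does not know the state. If each output
reveals the next state, both terms $\log|\cS|$ disappear from the proof of
Lemma~\ref{L:block}. Taking $L=1$ then expresses the capacity of a strongly
connected channel as a concave maximization in $|\cS||\cX|$ variables.
\end{cmt}

\begin{cmt}
By Theorem~\ref{T:nqp} and padding, the promise problem in
Theorem~\ref{T:markov}(a) is complete for nondeterministic quasi-polynomial time
under quasi-polynomial time reductions. A polynomial time many-one reduction to
it from quantified formulas would imply
$\mathrm{PSPACE}\subseteq\mathrm{NTIME}(n^{O(\log n)})$. The memoryless promise
problem \eqref{E:gap} is NP-complete, since $|\cY|$ values of $U$ suffice for
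$\Cc$ \cite{Sh}.
\end{cmt}

\section{Importance of the results}

In \cite{Ag}, computational hardness is put forward as a possible obstacle to
single-letter characterizations. Theorem~\ref{T:iid} shows how much hardness is
compatible with having one. The formulas for $\Cc$ and $\Cn$ are standard
examples of solved capacity problems, and they involve one sender and one
receiver. Yet, unless P${}={}$NP, every polynomial time estimate of either
formula has worst-case error at least $(\tfrac12-o(1))\log q$ on channels with
$q=2^N$ inputs. An error of $\tfrac12\log q$ is achieved without looking at the
channel.

Theorem~\ref{T:markov} has a similar consequence for bounds on feedback capacity
with state information. Unless P${}={}$NP, every lower bound computable in
polynomial time is at most $\epsilon$ on some binary input channel of capacity
at least $1-\epsilon$. Likewise, every such upper bound is at least $1-\epsilon$
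on some binary input channel of capacity at most $\epsilon$.

\section{Recap and research directions}

Giving the encoder the state leaves the capacity gap of \cite{Ag} as wide as it
can be. For strongly connected channels and constant error, it brings the
complexity down to between NP and nondeterministic quasi-polynomial time.

Two questions are left open. The first is whether a constant additive error is
hard when the input and output alphabets are both fixed.
Theorem~\ref{T:markov}(b) does not settle this, because the capacities there are
$O(1/\log n)$. The second is the best coefficient of $\log\log q$ in
\eqref{E:gap} when the smaller capacity is only required to tend to zero.
Theorems~\ref{T:iid} and~\ref{T:easy} place it between $1$ and $2$, assuming
P${}\ne{}$NP.

\end{document}
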